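# The Price of Anarchy of FIFO Packet Routing on Series-Parallel Networks Is Exponential in the Nesting Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the FIFO packet routing game of Werth et al. with one source, one destination, unit capacities, and all packets starting at time zero. For uniformly fastest route equilibria and the makespan objective, Schmand, Schürenberg and Strehler bounded the price of anarchy by 2 on linear multigraphs. We treat all series-parallel networks. If parallel compositions are nested at most $k$ deep, the price of anarchy is at most $\alpha/(1-\mathrm e^{-\alpha})$ with $\alpha=2^{k-1}$, regardless of the network size and the number of players. Linear multigraphs fall under $k=1$, where this meets the known lower bound $\mathrm e/(\mathrm e-1)$. We also construct networks of depth at most $k$ with price of anarchy $2^{\Omega(k)}$. The worst case at depth $k$ is therefore $2^{\Theta(k)}$, and no constant bound holds for all series-parallel networks. The bases of the two exponentials do not match.

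## 1 Introduction

### 1.1 Motivation

Werth et al. [12] proposed a basic model of selfish traffic over time, in which indivisible packets choose routes and wait in first-in, first-out (FIFO) queues. Schmand, Schürenberg and Strehler [10] proved that its price of anarchy (PoA) lies between $\mathrm e/(\mathrm e-1)$ and 2 on linear multigraphs, which are chains of bundles of parallel edges. They asked for tighter bounds and for bounds on larger graph classes.

In a linear multigraph, all routes meet again after every edge. In a series-parallel network, a branch may contain further branches, so queues can build up at different stages of competing routes. We determine, up to the base of an exponential, how much this nesting can cost.

### 1.2 Informal Model Description

Every player sends one packet from $s$ to $d$, starting at time zero. Each edge has an integral transit time and admits one packet per time step. The other packets wait in order of arrival. As in [10], we consider *uniformly fastest route* (UFR) equilibria [9], in which no player can reach any node of her route earlier by switching routes. The social cost is the makespan, that is, the arrival time of the last packet.

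### 1.3 Related Literature

The closest work is [10]. For linear multigraphs with two layers, Senge [11] reports the exact value $7/5$. Scarsini et al. [9] study UFR equilibria when players keep arriving. In a variant with edge priorities, Cao et al. [3] bound the equilibrium queues of each fixed series-parallel network, provided the inflow never exceeds its capacity.

For continuous Nash flows over time [7], Correa et al. [5] obtain the makespan bound $\mathrm e/(\mathrm e-1)$ under a monotonicity hypothesis, which they verify for chains of parallel paths. Chen et al. [4] verify it for a larger subclass of series-parallel networks. Our proofs do not use this hypothesis.

We borrow three tools. Describing equilibria by earliest arrival times, one player after another, is standard [3, 9, 12], and is the discrete counterpart of the labels in [7]. Our bound on the optimum rests on Ford and Fulkerson [6] and on the greedy structure of series-parallel flows [1]. The invariant in Section 3 adapts the *packet scale rate guarantee* of network calculus, whose behavior under series composition is known [2, 8]. We show what selfish parallel composition does to it.

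### 1.4 Our Contribution

Let $\mathcal{SP}_k$ be the class of series-parallel networks in which parallel compositions are nested at most $k$ deep. For UFR equilibria in the model above, all $k\ge1$, and an absolute constant $c_0>0$, we prove
$$c_0\exp\Big(\frac{k}{2\cdot10^7}\Big)\ \le\ \operatorname{PoA}(\mathcal{SP}_k)\ \le\ \frac{2^{k-1}}{1-\exp(-2^{k-1})}.$$

The upper bound (Section 3) extends the main theorem of [10] to every fixed depth. It is about $1.582$, $2.313$ and $4.075$ for $k=1,2,3$, and it also holds for the sum of arrival times. The lower bound (Section 4) shows that an exponential dependence on the depth is necessary. It relies on an unfavorable resolution of ties between equally fast edges, so it gives no bound on the price of stability.

## 2 Preliminaries

A game consists of players $1,\dots,n$, a directed multigraph $G=(V,E)$ with terminals $s$ and $d$, and transit times $\tau:E\to\mathbb N_{>0}$. A *state* $S$ assigns an $s$–$d$ path to each player.

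**Network Loading.** All players are at $s$ at time 0. An edge $e$ serves its users in order of arrival at its tail, with ties going to the smaller index. A user who reaches the tail at time $t$ reaches the head at time $\max\{t+\tau(e),t'+1\}$. Here $t'$ is the time at which the previous user reaches the head, or $-\infty$ if there is none. We write $C_j(S)$ for the arrival time of player $j$ at $d$, and $C(S)=\max_jC_j(S)$.

**Series-Parallel Networks.** A single edge has depth 0. The series composition of two networks has the larger of their depths. The parallel composition of two or more networks has depth one more than the largest of their depths. The class $\mathcal{SP}_k$ consists of the networks with a decomposition of depth at most $k$. We fix such a decomposition and call the networks occurring in it *components*. Linear multigraphs and their subdivisions belong to $\mathcal{SP}_1$.

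**Equilibria.** A state is a *(UFR) equilibrium* if no player can reach a node of her path earlier by unilaterally changing her path. A *labeling* of a state gives each player $i$ an integer $\ell_v(i)$ at every node $v$, on her path or not, subject to three conditions.

- **(L1)** $\ell_s(i)=0$, and $\ell_v(i)$ is nondecreasing in $i$.
- **(L2)** The users of an edge $e=(v,w)$ have distinct labels at $w$, and each user $i$ satisfies $\ell_w(i)\ge\ell_v(i)+\tau(e)$.
- **(L3)** If $\ell_w(i)>\ell_v(i)+\tau(e)$ for a player $i$ and an edge $e=(v,w)$, then some user $g<i$ of $e$ has $\ell_w(g)\ge\ell_w(i)-1$.

**Lemma 1.** *A state on a series-parallel network is an equilibrium if and only if it has a labeling. In that case, each player $i$ reaches each node $v$ of her path at time $\ell_v(i)$.*

The proof is in the appendix.

**Price of Anarchy.** Let $\operatorname{OPT}(j)$ be the minimum, over all states, of the $j$-th smallest arrival time at $d$. The PoA of a game is the maximum of $C(S)/\operatorname{OPT}(n)$ over its equilibria. The PoA of a class of networks is the supremum over all games on them.

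**Understanding an Optimal State.** Define a finite nondecreasing sequence $\lambda_H(1),\lambda_H(2),\dots$ for every component $H$. An edge $e$ has the single term $\tau(e)$. For a series composition, add the two sequences termwise, up to the length of the shorter one. For a parallel composition, merge the sequences. Put $\nu(t)=|\{\kappa:\lambda_G(\kappa)\le t\}|$.

**Proposition 1.** *For every $j\le n$ we have $j\le\sum_{t=1}^{\operatorname{OPT}(j)}\nu(t)$.*

*Proof.* By induction on the decomposition, if $H$ has $\kappa$ edge-disjoint paths between its terminals, then $\lambda_H(\kappa)$ exists and the paths have total transit time at least $\lambda_H(1)+\dots+\lambda_H(\kappa)$.

By the theorem of Ford and Fulkerson [6], the number of packets that can reach $d$ by time $T$ is at most the maximum of $(T+1)|x|-\sum_e\tau(e)x_e$ over integral static flows $x$ with $0\le x\le1$. This is at most $\sum_\kappa(T+1-\lambda_G(\kappa))_+=\sum_{t=1}^T\nu(t)$. ∎

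## 3 Upper Bound on the Price of Anarchy

Fix an equilibrium and a labeling. For a component $H$ from $u$ to $w$, let $N_H(i,j)$ be the number of its users among the players $i,\dots,j-1$. The following invariant says that $H$ serves players at rate $\kappa$ after a latency $\rho$, whatever happened earlier.

**Definition.** $H$ has the *guarantee* $(\kappa,\rho)$ if the following holds. Whenever $i\le j$ and all users of $H$ with index below $i$ reach $w$ by time $t$, there is an index $h\in[i,j]$ with
$$\ell_w(j)\le\rho+\max\{t,\ell_u(h)\}+N_H(h,j)/\kappa. \tag{1}$$

Latencies add in series, and a parallel composition at most doubles them.

**Lemma 2.** *Let $k\ge1$. A component $H$ of depth at most $k$ has the guarantee $(\kappa,2^{k-1}\lambda_H(\kappa))$ whenever $\lambda_H(\kappa)$ exists.*

*Proof.* We use induction on the decomposition. Fix $i$ and $t$ as in the definition.

*An edge, or a parallel composition of paths.* We prove (1) with $\rho=\lambda_H(\kappa)$ by induction on $j$. If $\ell_w(j)\le\ell_u(j)+\rho$, take $h=j$.

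Otherwise, each of the $\kappa$ shortest paths has an edge at which the hypothesis of (L3) holds for $j$. Apply (L3) to the last such edge and (L2) to the edges after it. This yields an earlier user of that path whose label at $w$ is at least $\ell_w(j)-1$. Let $g$ be the smallest of these $\kappa$ users. Then $\ell_w(j)\le\ell_w(g)+1$ and $N_H(g,j)\ge\kappa$. If $g<i$, then $\ell_w(j)\le t+1\le t+\rho$. If $g\ge i$, then (1) for $g$ implies (1) for $j$.

*A series composition.* Let the parts meet at $v$ and have the guarantees $(\kappa,\rho_1)$ and $(\kappa,\rho_2)$. They have the same users, and those with index below $i$ reach $v$ by time $t$. So there are $i\le h\le g\le j$ with
$$\ell_w(j)\le\rho_2+\max\{t,\ell_v(g)\}+N_H(g,j)/\kappa,$$
$$\max\{t,\ell_v(g)\}\le\rho_1+\max\{t,\ell_u(h)\}+N_H(h,g)/\kappa.$$
Together these give the guarantee $(\kappa,\rho_1+\rho_2)$.

*A parallel composition of depth at least 2.* Suppose that part $H_r$ contributes $\kappa_r$ of the first $\kappa$ terms of $\lambda_H$, and ignore the parts with $\kappa_r=0$. Each remaining part has the guarantee $(\kappa_r,\rho)$ with $\rho=2^{k-2}\lambda_H(\kappa)$. Let $h$ be the largest index in $[i,j]$ with
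$$\ell_w(h)\le\rho+\max\{t,\ell_u(h)\},$$
and call the right-hand side $t'$. Such an index exists, since the guarantee of any part, applied to the pair $(i,i)$, shows that $i$ qualifies. We claim that for every remaining part,
$$\ell_w(g)\le\rho+t'+N_{H_r}(h,g)/\kappa_r\qquad(h\le g\le j). \tag{2}$$

We use induction on $g$. All users with index below $h$ reach $w$ by time $\ell_w(h)\le t'$. Hence some $g'\in[h,g]$ satisfies
$$\ell_w(g)\le\rho+\max\{t',\ell_u(g')\}+N_{H_r}(g',g)/\kappa_r.$$
If $\ell_u(g')\le t'$, this gives (2). Otherwise $g'>h$, and the maximality of $h$ gives $\rho+\ell_u(g')<\ell_w(g')$. Therefore
$$\ell_w(g)<\ell_w(g')+N_{H_r}(g',g)/\kappa_r.$$
This forces $g'<g$, so (2) for $g'$ implies (2) for $g$.

Finally, take $g=j$ and average (2) with weights $\kappa_r/\kappa$. The result is (1) with latency $2\rho$. ∎

A component that starts at $s$ does slightly better, because all players are there at time 0.

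**Lemma 3.** *Let $k\ge1$, $G\in\mathcal{SP}_k$ and $\alpha=2^{k-1}$. For every component $H$ from $s$ to a node $w$, every player $j$, and every $\kappa$ for which $\lambda_H(\kappa)$ exists,*
$$\ell_w(j)\le\alpha(\lambda_H(\kappa)-1)+1+N_H(1,j)/\kappa.$$

*Proof.* For an edge $e$, the first case of Lemma 2 with $i=1$ and $t=0$ gives $\ell_w(j)\le\tau(e)+N_H(1,j)$, which suffices. For a parallel composition, average the bounds for the parts with the weights $\kappa_r/\kappa$ used above. For a series composition, apply Lemma 2 to the second part with $i=1$ and $t=0$. Then bound the label of the resulting player $h$ at the middle node by induction. ∎

**Theorem 1.** *Let $k\ge1$ and $\alpha=2^{k-1}$. Every UFR equilibrium $S$ of a game on a network in $\mathcal{SP}_k$ satisfies*
$$C_j(S)\le\frac{\alpha}{1-\mathrm e^{-\alpha}}\operatorname{OPT}(j)\qquad\text{for all players }j.$$
*In particular, $\operatorname{PoA}(\mathcal{SP}_k)\le\alpha/(1-\mathrm e^{-\alpha})$, and the same bound holds for the sum of arrival times.*

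*Proof.* Put $T=C_j(S)$ and $T^*=\operatorname{OPT}(j)$. We may assume $T>\alpha T^*$. For $t\le T^*$ with $\nu(t)>0$, Lemma 3 with $H=G$ and $\kappa=\nu(t)$ gives
$$\nu(t)\le\frac{j-1}{T-1-\alpha(t-1)}.$$
Proposition 1 now yields
$$1\le\sum_{t\le T^*:\ \nu(t)>0}\frac1{T-1-\alpha(t-1)}. \tag{3}$$

If $\alpha\ge2$, each denominator is at least $T-\alpha(t-\frac12)$. By convexity,
$$1\le\int_0^{T^*}\frac{dx}{T-\alpha x}=\frac1\alpha\ln\frac{T}{T-\alpha T^*},$$
which rearranges to the claim.

If $\alpha=1$ and $\nu(1)=0$, then (3) and convexity give
$$1\le\sum_{t=2}^{T^*}\frac1{T-t}\le\ln\frac{T-3/2}{T-T^*-1/2}.$$
Hence $(\mathrm e-1)T\le\mathrm eT^*+(\mathrm e-3)/2<\mathrm eT^*$.

If $\alpha=1$ and $\nu(1)>0$, then $G$ is not a series composition, so it is an edge or a parallel composition of paths $P$. Lemma 3, applied to each path, gives $j-1\ge\sum_P(T-\tau(P))_+=\sum_{t=1}^{T-1}\nu(t)$. Thus $T\le T^*$ by Proposition 1. ∎

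By the lower bound in [10, Theorem 2], the makespan bound is tight for $k=1$.

## 4 Lower Bound on the Price of Anarchy

We first work with a fluid whose links may hold back flow at will. The largest amount that a link holds back is its *size*. Section 4.2 shows that nested links of very small total size can produce a long slowdown. Section 4.3 implements each link by ties between short and long edges, using transit time proportional to its size. The equilibrium then suffers the slowdown, while the optimum pays little for the transit times.

Throughout, $R$ is a sufficiently large integer, and
$$p=R^{-2},\qquad\varepsilon=10^{-6},\qquad\theta=\mathrm e^{-\varepsilon/2},\qquad\varphi(r)=\frac{1-r}{r^5}.$$

### 4.1 A Fluid Model

A *profile* is a continuous piecewise linear function $F:\mathbb R\to\mathbb R$ with finitely many pieces, rational breakpoints, rational slopes at least $p$, and $F(t)=t$ for $t\le1/R$. It records cumulative flow per unit of capacity, and we call its slope the *rate*. A queue of capacity 1 with inflow $I$ has the outflow
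$$\bar I(t)=\min_{t'\le t}\,(I(t')+t-t').$$
This is a profile with rates at most 1, and its rate is 1 wherever $\bar I<I$.

A *link* is an edge with an inflow profile $I$ and an outflow profile $O\le I$ whose rates are at most 1. It follows that $O\le\bar I$. The *size* of the link is $\sup(\bar I-O)$.

*Fluid networks* are defined recursively. Each has an inflow $I$, an outflow $O$, and an *exit function* $O^{-1}\circ I$.

- A link is a fluid network.
- Two networks may be composed in series if the outflow of the first is the inflow of the second.
- Two networks with the same exit function may be composed in parallel. The result has $I=(I_1+I_2)/2$ and $O=(O_1+O_2)/2$, and hence that same exit function.

A pair $(I,O)$ is *empty* when $O=I$. It is *work-conserving* during a period if $O$ has rate 1 wherever $O<I$. Series composition preserves this property. If $I$ has rates at most 1 and the pair is work-conserving on $[t',t]$, then
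$$O(t)=\min\{I(t),\,O(t')+t-t'\}. \tag{4}$$

A *valve* is a link that is work-conserving outside finitely many disjoint *episodes*. An episode is an interval $[a,a+\sigma]$ with rational endpoints such that $O(a)=I(a)$, $O<I$ on $(a,a+\sigma]$, and $O$ has a constant rate $r<1$ on the interval. Its *cost* is $\sigma\varphi(r)$. The cost of a valve is the largest cost of one of its episodes, or 0 if there is none. Taking the maximum reflects that the same edges can serve all episodes.

If $(I,O)$ is a valve, then $(\bar I,O)$ is a valve with the same episodes. Indeed, $O\le\bar I\le I$, and for $t\in(a,a+\sigma]$ every term in the minimum defining $\bar I(t)$ exceeds $O(t)$. The difference $\bar I-O$ starts each episode at 0, grows at rate at most $1-r$ during it, and does not grow outside episodes. So the size of a valve is at most its cost.

### 4.2 Constructing Bad Instances

Given a rational $r\in[9p,1)$, put $x=1/r-1$ and
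$$f=\frac1{1+(1-\varepsilon)x},\qquad z=\frac1{1+9x},\qquad\eta=\frac{4(f-r)}{f-z}=\frac{4\varepsilon r}{(8+\varepsilon)z}.$$
Since $r/z=1+8(1-r)$, we have $p\le z<r<f<1$ and
$$\eta\le\varepsilon/2+4\varepsilon(1-r)\le4.5\,\varepsilon.$$
From $\varphi(r)=x(1+x)^4$ we get $\varphi(f)=(1-\varepsilon)(1-\varepsilon(1-r))^4\varphi(r)$ and $\varphi(z)\le9^5\varphi(r)$. Using $1+y\le\mathrm e^y$ and $4.5\,\varepsilon\cdot9^5<0.27$, we conclude that
$$(1+\eta)\varphi(f)\le\theta\varphi(r),\qquad\eta\,\varphi(z)\le\tfrac12\theta\varphi(r). \tag{5}$$

We will produce the average rate $r$ from long episodes of rate $f$ and short episodes of rate $z$. A *gadget* is the parallel composition of a branch $A$, made of links $A_1,A_2$ in series, and a single link $B$. It is *idle* while both branches have the same inflow rate as the gadget and all three links are work-conserving. An empty idle gadget stays empty if its inflow rate is at most 1.

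The idea is to use the slow stream leaving one gadget to load link $B$ of the next gadget in advance. This flow then causes delay twice.

**Lemma 4.** *Let $r\in[9p,1)$, $h>0$ and $t_0$ be rational. Suppose that a gadget is empty at time $t_0-h/2$. Suppose that its inflow has rate $f$ on $[t_0-h/2,t_0]$, rate 1 on $[t_0,t_0+h]$, and rate at most 1 afterwards. Let $\Lambda$ be the affine function that agrees with the inflow on $[t_0-h/2,t_0]$. Then the three links can be operated as valves, with equal exit functions for the two branches, so that:*

1. *The new episodes lie in $[t_0-h/2,t_0+h]$. Each costs at most $\frac12\theta h\varphi(r)$ on $A_1$ and $A_2$, and at most $\theta h\varphi(r)$ on $B$.*
2. *The outflow lies between $\Lambda-2(f-r)h$ and $\Lambda$ on $[t_0-h/2,t_0+h/2]$. It equals $\Lambda-(f-r)h$ on $[t_0+h/2,t_0+h]$.*
3. *After time $t_0+h$, the gadget is idle and, as a whole, work-conserving.*

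*Proof.* Measure time from $t_0$. Put
$$m_1=\frac{f+z}2,\quad m_2=\frac{1+f}2,\quad\beta=\frac{\eta hm_1}f,\quad\gamma=\eta h-\beta,\quad\zeta=\frac{f\gamma}{1-f}.$$
Then $f\gamma=(f-m_1)\eta h=2(f-r)h$ and $\zeta=\frac{(8+\varepsilon)z}{2(1-\varepsilon)}\eta h\le5\eta h$. In particular, $\beta<h/2$ and $\gamma+\zeta<h/2$.

Give $B$ the episode $[-\beta,h]$ and $A_1$ the episode $[0,h/2]$, both of rate $f$. Give $A_2$ the episode $[-\beta,\gamma]$ of rate $z$ and the episode $[h/2,h]$ of rate $f$. Split the inflow as in the table. At all other times, give both branches the inflow rate of the gadget.

| Entry interval | Inflow rates of $A$, $B$ | Exit interval | Outflow rates of $A$, $B$ |
|---|---|---|---|
| $[-\beta,0]$ | $zf/m_1,\ f^2/m_1$ | $[-\beta,\gamma]$ | $z,\ f$ |
| $[0,m_2\zeta]$ | $1/m_2,\ f/m_2$ | $[\gamma,\gamma+\zeta]$ | $1,\ f$ |

The inflow rates average to $f$ and 1, as required. The links $B$ and $A_1$ are empty when their episodes start, and they receive rates above $f$ during them. Consequently $A_2$ receives rate $zf/m_1>z$ on $[-\beta,0]$, rate $f$ on $[0,h/2]$, and rate 1 on $[h/2,h]$. It holds the amount $f\gamma$ at time $\gamma$, so it is empty from time $\gamma+\zeta$ until its second episode. All four episodes are therefore valid, and the outflow rates are those in the table.

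In each row, the amount entering a branch equals the amount leaving it. Hence both exit functions map the entry interval linearly onto the exit interval. All later flow enters the two branches at equal rates. It also leaves them at equal rates: both have outflow rate $f$ on $[\gamma+\zeta,h]$, and afterwards both are work-conserving and hold equal amounts. So the exit functions agree, and item 3 holds.

Item 1 follows from (5) and $\beta+\gamma=\eta h$. For item 2, the outflow falls behind $\Lambda$ by $(f-m_1)\eta h=2(f-r)h$ during $[-\beta,\gamma]$. It regains $(m_2-f)\zeta=f\gamma/2=(f-r)h$ during $[\gamma,\gamma+\zeta]$, and it then has rate $f$ until time $h$. ∎

A long chain of gadgets can replace a valve at lower cost.

**Lemma 5.** *A valve of cost $c>0$ has the same inflow and outflow as some fluid network of depth 1 that consists of*

- *two links of size at most $(9p)^5c$, and*
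- *valves whose costs sum to at most $\theta c$ along every path.*

*Proof.* Let the valve be $(I,O)$. Put $J=\bar I$ and $b=(9p)^5c$. Call an episode *high* if its rate is at least $9p$, and *low* otherwise.

Choose a rational $\delta\in(0,b/2)$ smaller than all episode lengths. Then choose $N$ so large that, for every high episode $[a,a+\sigma]$, the number $h=(\sigma-\delta)/(N+3)$ satisfies
$$4h\le b/2\qquad\text{and}\qquad4h<J-O\ \text{ on }[a+\delta,a+\sigma]. \tag{6}$$
This is possible because $J-O$ is continuous and positive on these intervals.

The new network is a series composition of a link $(I,Y_0)$, gadgets $(Y_{j-1},Y_j)$ for $j=1,\dots,N$, and a link $(Y_N,O)$. Except as specified below, $(J,Y_0)$ is work-conserving and the gadgets are idle. We proceed chronologically and maintain
$$0\le Y_N-O\le b. \tag{7}$$
At the start of every episode we have $O=J$. Thus (7) implies that $(J,Y_0)$ and all gadgets are empty at that time.

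*A high episode $[a,a+\sigma]$ of rate $r$.* Put $t_j=a+\delta+(j+2)h$, so that $t_{N+1}=a+\sigma$. Define
$$\Lambda_j(t)=O(a+\delta)+f\cdot(t-a-\delta)-j(f-r)h.$$
During the episode,
$$\Lambda_j(t)-O(t)=(f-r)(t-t_j+2h). \tag{8}$$
Let $Y_0=O$ on $[a,a+\delta]$ and $Y_0=\Lambda_0$ on $[a+\delta,t_1]$. By (6) and (8), we have $Y_0\le J$.

Suppose inductively that $Y_{j-1}=\Lambda_{j-1}$ on $[t_j-h/2,t_j]$, and that $(J,Y_{j-1})$ is work-conserving from $t_j$ on. For $t\in[t_j,t_{j+1}]$,
$$Y_{j-1}(t)\le\Lambda_{j-1}(t_j)+h\le O(t)+4h<J(t).$$
So $Y_{j-1}$ has rate 1 on this interval, and Lemma 4 applies to gadget $j$ at time $t_j$. Items 2 and 3 give the induction hypothesis for $j+1$.

The gadgets after $j$ are still empty on $[t_j-h/2,t_j+h/2]$. On this interval, $Y_N=Y_j$ therefore lies between $\Lambda_{j+1}$ and $\Lambda_{j-1}$. Before the first of these intervals we have $Y_N=Y_0$, and after the last we have $Y_N=\Lambda_N$. By (8), $0\le Y_N-O\le4h$ throughout the episode.

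*A low episode.* Here $Y_N=J$, so $0\le Y_N-O\le\sigma(1-r)\le cr^5\le b$.

*Outside episodes.* Both $(J,Y_N)$ and $(J,O)$ obey (4), which preserves (7).

By (7), the last link has size at most $b$. The first has size at most $b$, since $J-Y_0$ starts each high episode at 0 and grows only on $[a,t_1]$, by at most $\delta+3h$. All rates used are at least $p$.

Finally, $h\varphi(r)\le c/N$ for every high episode. So each valve $A_1$ or $A_2$ costs at most $\theta c/(2N)$, and each valve $B$ costs at most $\theta c/N$. ∎

**Proposition 2.** *There is a fluid network of depth at most $k_R=\lceil2\cdot10^7\ln R\rceil$ with inflow $I(t)=t$ and with $O(1+1/R)=2/R$, in which the sizes along every path sum to at most $C_0R^{-5}$. Here $C_0$ is an absolute constant.*

*Proof.* Start with a valve with inflow $I(t)=t$ and the single episode $[1/R,1+1/R]$ of rate $1/R$. Its cost is at most $R^5$. In each of $k_R$ rounds, apply Lemma 5 to all current valves of positive cost. The two outer links of each replacement are not refined further.

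After $i$ rounds, the valve costs along any path sum to at most $\theta^iR^5$. The outer links created in the next round therefore contribute at most $2(9p)^5\theta^iR^5$ to the total size of a path. The final valves contribute at most $\theta^{k_R}R^5\le R^{-5}$. Hence $C_0=2\cdot9^5/(1-\theta)+1$ works. Each round adds at most one to the depth. ∎

### 4.3 From Fluid to Packets

Consider parallel edges of transit times 1 and 2. Waiting one step for a short edge is as fast as taking a long edge, but only the first choice blocks the short edge for the players arriving next. A chain of such layers can thus hold back packets, or let them catch up, in equilibrium.

**Theorem 2.** *There is a constant $c_0>0$ such that, for UFR equilibria and all $k\ge1$,*
$$\operatorname{PoA}(\mathcal{SP}_k)\ge c_0\exp\big(k/(2\cdot10^7)\big).$$

*Proof.* We turn the network of Proposition 2 into a game of depth at most $k_R+1$ whose PoA is $\Omega(R)$.

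Give a link $e$ the *width* $\omega_e=2^{-q}$ if it lies in $q$ parallel compositions. The widths form a static flow of value 1. Since parallel branches have equal exit functions, the rules
$$T_s(y)=y,\qquad x_e(y)=I_e(T_v(y))=O_e(T_w(y))\quad\text{for }e=(v,w)$$
consistently define strictly increasing piecewise linear functions $T_v$ and $x_e$ with rational data. Here $T_v(y)$ is the time at which particle $y$ passes $v$. By induction on the decomposition, $(\omega_ex_e(y))_e$ is a static flow of value $y$ for $y\ge0$. For $y\le1/R$ we have $T_v(y)=x_e(y)=y$.

**Step 1: Inserting transit times.** Round the sizes up slightly and take longest path distances. This gives rational numbers $\pi_v\in[0,2C_0R^{-5}]$ with $\pi_s=0$ such that $\pi_e:=\pi_w-\pi_v$ exceeds the size of each link $e=(v,w)$. Put
$$W_e=\pi_e/p^2,\qquad\mu_v=(1+p^{-2})\pi_v,\qquad L_v=(1+2p^{-2}-p^{-1})\pi_v.$$
For a profile $F$, define
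$$F^v(t)=\max\{p(t-\mu_v),\,F(t-L_v)\}.$$
The first term describes the packets that enter the initially empty network.

The lines $p(t-\mu_v)$ and $t-L_v$ meet at height $p(L_v-\mu_v)/(1-p)$. This height is nonnegative and $O(R^{-3})$, so it is below $1/R$ for large $R$. The function $F^v$ follows its first term up to this height and its second term afterwards. In particular, $F^v(\mu_v)=0$.

Fix a link $e=(v,w)$ with profiles $(I,O)$. Write $W=W_e$ and $J=\bar I$, and set
$$F_0(t)=J^v(t-\pi_e),\qquad F_W(t)=O^w(t).$$
Substituting the definitions gives
$$F_W(t+\pi_e+2W)=\max\{p(t-\mu_v)+pW,\ O(t-L_v+pW)\}.$$
The size of $e$ is at most $p^2W$, and $O$ has rates in $[p,1]$. Hence $J(t)\le O(t+pW)\le J(t)+pW$, and therefore
$$F_0(t)\le F_W(t+2W)\le F_0(t)+pW. \tag{9}$$

Now multiply all times and amounts by an integer $Z\ge R$, keeping the notation. Rates are unchanged. Choose $Z$ so that all $\pi_v$, $\mu_v$, $W_e$ and all breakpoints of the functions $F_0$ become integers. For $0\le j\le W$ define
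$$F_j(t+2j)=\min\{F_0(t)+pj,\ F_W(t+2W)\}.$$
By (9), this agrees with the earlier definitions for $j=0$ and $j=W$. Each $F_j$ has rates in $[p,1]$ and vanishes at $\mu_v+\pi_e+j$. Moreover,
$$F_{j-1}(t)\le F_j(t+2)\le F_{j-1}(t)+p\le F_{j-1}(t+1). \tag{10}$$

Subdivide $e$ into a path $v,u_0,\dots,u_W=w$, and attach the functions $I^v,F_0,\dots,F_W$ to these nodes. The *passing time* of a particle $y\ge0$ at a node with function $F$ is $F^{-1}(x_e(y))$. At an original node $v$, this does not depend on the choice of incident link. It equals $\min\{\mu_v+y/p,\ L_v+y\}$ for $y\le Z/R$, and $L_v+T_v(y)$ for larger $y$.

**Step 2: Players and edges.** Let $M=3Z/R$. The *cut points* are $0$, $M$, and the finitely many $y\in[0,M]$ for which some passing time is an integer. They are rational. Choose $K\in\mathbb N_{>0}$ such that $Kp\omega_e$, $Ky$ and $K\omega_ex_e(y)$ are integers for all links $e$ and cut points $y$. Put $K_e=K\omega_e$. Replace each subdivided link by the following layers:

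- from $v$ to $u_0$, take $K_e$ edges of transit time $\pi_e$;
- from $u_{j-1}$ to $u_j$, take $pK_e$ *short* edges of transit time 1 and $K_e$ *long* edges of transit time 2.

There are $n=KM$ players. The labels of player $i$ are the passing times of $y_i=(i-1)/K$, rounded down. They are nondecreasing in $i$.

For consecutive cut points $y<y'$, the numbers $K_e(x_e(y')-x_e(y))$ form an integral flow of value $K(y'-y)$. Decompose it into paths of links, and assign these to the players with $y_i\in[y,y')$. By construction, at a node of link $e$ with function $F$, the number of users of $e$ with label below an integer $t$ is
$$K_e\cdot\min\{\max\{F(t),0\},\,x_e(M)\}. \tag{11}$$
In particular, at most $K_e$ users of $e$ share a label at such a node.

**Step 3: Conditions (L2) and (L3).** Suppose that the hypothesis of (L3) holds for a player $i$ in some layer. Let $b$ be her label at its head, and let $F$ be the function there. Then $F(b)\le x_e(y_i)<x_e(M)$. Also $F(b-1)\ge0$, because the zeros of the tail and head functions are integers that differ by the smallest transit time of the layer. By (11), exactly
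$$K_e\,(F(b)-F(b-1)) \tag{12}$$
users have head label $b-1$, and all of them precede $i$. For (L3), it suffices that they occupy every edge for which its hypothesis holds.

*The layer from $v$ to $u_0$.* Put users with the same head label on distinct edges. Since $F_0(t+\pi_e)\le I^v(t)$, all labels increase by at least $\pi_e$ across this layer, and (L2) holds.

If the label of $i$ increases by more than $\pi_e$, to $b$, then
$$I^v(b-\pi_e)>x_e(y_i)\ge F_0(b)=J^v(b-\pi_e).$$
So $J<I$ at time $b-\pi_e-L_v$, and $F_0$ has rate 1 near $b$. Its breakpoints are integers, so it has rate 1 on $[b-1,b]$. By (12), all $K_e$ edges have a user with head label $b-1$.

*The layer from $u_{j-1}$ to $u_j$.* By (10), all passing times increase by an amount in $[1,2]$, so all labels increase by 1 or 2. Among the users with head label $b$, the number whose label increases by 1 is at most
$$K_e\,(F_j(b+1)-F_{j-1}(b-1))\le pK_e,$$
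by (10) and (11). Put these users on distinct short edges. Fill the remaining short edges with other users of head label $b$ as far as possible, and put the rest on distinct long edges. Then (L2) holds.

The hypothesis of (L3) can hold only for short edges. In that case (12) is at least $pK_e$, so every short edge has a user with head label $b-1$.

*The source.* The label of player $i$ at the old source is $\lfloor(i-1)/K\rfloor$. Join a new source to it by $K$ edges of transit time 1, which the players use cyclically. Give the new source the label 0 and increase all other labels by 1. Now (L1)–(L3) hold everywhere, so the resulting state $S$ is an equilibrium by Lemma 1. Each link has been replaced by a linear multigraph, so the depth is at most $k_R+1$.

**Step 4: Comparing makespans.** We have $y_n\ge2Z/R$. After scaling, Proposition 2 gives $T_d(2Z/R)=Z(1+1/R)$. Hence $C(S)\ge Z$.

On the other hand, $(K_e)_e$ is an integral flow of value $K$. Using long edges, it yields $K$ edge-disjoint paths from the new source to $d$, each of transit time
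$$1+(1+2p^{-2})\pi_d\le1+6C_0Z/R.$$
Sending at most $\lceil M\rceil$ players along each path shows that $\operatorname{OPT}(n)\le(6C_0+4)Z/R$. The PoA of the game is thus at least $R/(6C_0+4)$.

For large $k$, take $R=\lfloor\exp((k-1)/(2\cdot10^7))\rfloor$, so that $k_R+1\le k$. The finitely many remaining values of $k$ are covered by decreasing $c_0$. ∎

## 5 Conclusion

For UFR equilibria and the makespan objective, Theorems 1 and 2 give $\operatorname{PoA}(\mathcal{SP}_k)=2^{\Theta(k)}$. The constant bound of [10] thus extends to series-parallel networks of any fixed depth, but not to all series-parallel networks.

The base of the exponential remains open. We have not optimized the constants of the lower bound or estimated the size of its instances. Since these instances exploit ties, it is natural to ask whether the price of stability is bounded on series-parallel networks.

## A Appendix: Omitted Proof of Section 2

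*Proof of Lemma 1.* We use that $G$ is acyclic and that every node lies on an $s$–$d$ path.

**Claim.** Suppose that the players $1,\dots,i$ have labels satisfying (L1) and (L3), and that (L2) holds for the players below $i$. Let the players $i,\dots,n$ take arbitrary paths. Then every $g<i$ reaches each node $v$ of her path at time $\ell_v(g)$, and no player $j\ge i$ reaches any node $v$ before time $\ell_v(i)$.

*Proof of the claim.* Use induction along a topological order, and consider an edge $e=(v,w)$. By the induction hypothesis and the tie-breaking rule, its users below $i$ are served in order of index and before all other users.

For such a user $g$ with predecessor $g'$ on $e$, conditions (L1)–(L3) give
$$\ell_w(g)=\max\{\ell_v(g)+\tau(e),\ \ell_w(g')+1\},$$
where the second term is absent if $g$ is the first user. This is the loading rule. Every user $j\ge i$ reaches $w$ no earlier than $\ell_v(i)+\tau(e)$, and strictly after all users below $i$. By (L3), she does not arrive before $\ell_w(i)$. This proves the claim.

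Suppose that a state has a labeling. The first part of the argument, applied to all $n$ players, shows that arrival times equal labels. The second part of the claim rules out profitable deviations.

Conversely, let $S$ be an equilibrium. For $i=1,\dots,n$ in turn, define $\ell_s(i)=0$ and
$$\ell_w(i)=\min_{e=(v,w)}\max\Big\{\ell_v(i)+\tau(e),\ 1+\max_{g<i\text{ uses }e}\ell_w(g)\Big\},$$
with $\max\emptyset=-\infty$. Condition (L3) is immediate, and (L1) follows by induction along a topological order.

Assume that (L2) holds for the players below $i$. By the claim, no player $j\ge i$ reaches any node $v$ before $\ell_v(i)$. If $i$ follows minimizing edges to $v$ and then continues to $d$, only earlier players are served before her on the way to $v$. She then reaches $v$ at exactly $\ell_v(i)$. Since $S$ is an equilibrium, her arrival times in $S$ must equal her labels. The loading rule now gives (L2) for the players up to $i$, which completes the induction. ∎
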